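\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\guas}{{\bf GUAS}}
\newcommand{\lf}{{\bf LF}}

\begin{document}

\begin{center}
{\LARGE\bf A note on planar switched systems whose modes are pairwise quadratically stable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the continuous-time switched system $\dot x(t)=A(t)x(t)$, where $A(\cdot)$ takes values in a compact set $\A$ of real $2\times2$ Hurwitz matrices. We prove that if every two matrices of $\A$ share a quadratic Lyapunov function, then the system is asymptotically stable under arbitrary switching, even though $\A$ may have no common quadratic Lyapunov function. The hypothesis amounts to two inequalities on traces and determinants for each pair. It holds if and only if some Radon norm is a common Lyapunov function, and if and only if the system remains asymptotically stable when the inverse matrices are added to $\A$. The phenomenon is special to the plane. In dimension $n\geq3$, the least $k$ such that quadratic stability of all $k$-tuples forces stability of a finite family is $n(n+1)/2$, the number given by Helly's theorem.
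\end{abstract}

\section{Introduction}

Let $\A$ be a nonempty compact set of real $n\times n$ Hurwitz matrices, with $n=2$ unless otherwise stated. We study the switched system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t),\qquad A(\cdot):[0,\infty[\,\to\A\ \mbox{ measurable},
\end{equation}
and ask the following question. \emph{If every two matrices of $\A$ have a common quadratic Lyapunov function, must \eqref{sys} be globally uniformly asymptotically stable} (\guas)\emph{?}

When $\A$ has two elements, stability was characterized by Balde, Boscain and Mason \cite{BBM} through four coordinate-invariant cases. Their first case, {\bf S1}, expresses the existence of a quadratic Lyapunov function by two inequalities on traces and determinants. It reformulates a criterion of Shorten and Narendra \cite{SN}, in which the inverse matrices already play a role (see also \cite{CL}).

For more matrices, two kinds of general results are available. First, a finite family has a quadratic Lyapunov function as soon as each of its \emph{triples} has one \cite{SN}. This comes from Helly's theorem, and pairs are not enough. Second, there are necessary and sufficient conditions for \guas, going back to Filippov \cite{Fil} and developed in \cite{HM,YXL,PM,SL}. They require following a worst trajectory built from the whole family. The closest result on pairs that we know is that of Gurvits, Shorten and Mason \cite{GSM}, where the stability of finitely many $2\times2$ \emph{Metzler} matrices is reduced to that of their pairs. We have not found the question above in the literature.

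Our answer has four parts.
\begin{description}
\item[P1:] in the plane the answer is yes. Thus the inequalities of {\bf S1}, checked pair by pair, prove \guas\ for any number of modes. They characterize the families having a Lyapunov function which is a Radon norm, that is, a norm with a symmetric orthogonality relation (Theorem~\ref{t-main}).
\item[P2:] the inequalities cannot be relaxed, even for one pair. If one of them is strictly reversed for a pair, then this pair belongs to a finite unbounded family in which all other pairs are quadratically stable (Theorem~\ref{t-max}).
\item[P3:] the test on pairs covers strictly more families than the test on triples. A family that passes it acquires a quadratic Lyapunov function when the scalar parts of its matrices are multiplied by $2/\sqrt3$, and this constant is optimal (Theorem~\ref{t-jung}).
\item[P4:] in dimension $n\geq3$ nothing can be gained over Helly's theorem. There are finite unbounded families in which any $n(n+1)/2-1$ matrices have a quadratic Lyapunov function (Theorem~\ref{t-high}).
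\end{description}

Section~\ref{s-stab} fixes the terminology and Section~\ref{s-2} states the results. In Section~\ref{s-angle} we represent matrices and norms by homeomorphisms of the line. The theorems are proved in Sections~\ref{s-p1}--\ref{s-p4}.

\subsection{Notions of stability}\label{s-stab}

\begin{Definition}
A compact set of matrices, or the corresponding system \eqref{sys}, is
\begin{itemize}
\item {\bf unbounded} if some trajectory tends to infinity;
\item {\bf uniformly stable} if there is $C>0$ such that $|x(t)|\leq C|x(0)|$ for all trajectories and all $t\geq0$;
\item \guas\ if there are $C,\gamma>0$ such that $|x(t)|\leq Ce^{-\gamma t}|x(0)|$ for all trajectories and all $t\geq0$.
\end{itemize}
\end{Definition}

By linearity, these notions agree with those of \cite{BBM}. If a finite product of matrices $e^{tA}$, with $t\geq0$ and $A\in\A$, has spectral radius larger than $1$, then periodic switching shows that $\A$ is unbounded. We also recall that the convex hull of a \guas\ set is \guas\ (see \cite[Remark 1]{BBM}).

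\begin{Definition}
A norm $V$ is \emph{regular} if it is $C^1$ outside the origin and its unit ball is strictly convex. It is a \emph{common Lyapunov function} (\lf) for $\A$ if $\nabla V(x)\cdot Ax<0$ for all $x\neq0$ and $A\in\A$. It is a \emph{nonstrict} \lf\ if this holds with $\leq$. A \emph{quadratic} \lf\ is a positive definite quadratic form whose square root is a \lf.

A \emph{Radon norm} is a regular norm on $\R^2$ such that, for $x,y\neq0$,
$$\nabla V(x)\cdot y=0\quad\Longrightarrow\quad\nabla V(y)\cdot x=0.$$
\end{Definition}

By compactness and homogeneity, a \lf\ implies \guas, and a nonstrict \lf\ implies uniform stability. Radon norms were introduced in \cite{Radon}; see \cite{MS} for a survey. Regularity is not usually part of their definition. The square root of a positive definite quadratic form on $\R^2$ is a Radon norm, but the class is infinite-dimensional.

\section{Pairwise stability conditions}\label{s-2}

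Following \cite{BBM}, for $2\times2$ matrices we set
$$\Gamma(A,B):=\tfrac12\big(\tr(A)\tr(B)-\tr(AB)\big),$$
so that
\begin{equation}\label{polar}
\det(sA+tB)=s^2\det A+2st\,\Gamma(A,B)+t^2\det B.
\end{equation}
The conditions that we impose on a pair of Hurwitz matrices are
\begin{equation}\label{S1}
\Gamma(A,B)>-\sqrt{\det A\det B},\qquad \tr(AB)>-2\sqrt{\det A\det B}.
\end{equation}
We use the following known facts.

\begin{Proposition}[\cite{SN}; {\cite[Theorem 1, its proof, and Corollary 1]{BBM}}]\label{p-known}
Let $A,B$ be real $2\times2$ Hurwitz matrices.
\begin{enumerate}
\item[(a)] The pair $\{A,B\}$ has a quadratic \lf\ if and only if \eqref{S1} holds.
\item[(b)] If $\{A,B\}$ is \guas, then the first inequality in \eqref{S1} holds. If that inequality is strictly reversed, then $\{A,B\}$ is unbounded.
\item[(c)] If $\det([A,B])\geq0$, then $\{A,B\}$ has a quadratic \lf.
\end{enumerate}
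\end{Proposition}

\begin{Remark}\label{r-inv}
Conditions \eqref{S1} are invariant under linear changes of coordinates and under multiplication of each matrix by a positive number. Since $B^{-1}=(\tr(B)\Id-B)/\det B$, we have $\Gamma(A,B^{-1})=\tr(AB)/(2\det B)$. Hence the second inequality for $(A,B)$ is the first one for $(A,B^{-1})$.
\end{Remark}

\subsection{Statement of the results}

We write $\A^{-1}=\{A^{-1}:A\in\A\}$.

\begin{Theorem}\label{t-main}
For a compact set $\A$ of real $2\times2$ Hurwitz matrices the following are equivalent.
\begin{enumerate}
\item[(i)] Every two matrices of $\A$ have a quadratic \lf, i.e.\ \eqref{S1} holds for all $A,B\in\A$.
\item[(ii)] Some Radon norm is a \lf\ for $\A$.
\item[(iii)] The set $\A\cup\A^{-1}$ is \guas.
\end{enumerate}
In particular, (i) implies that $\A$ is \guas. If all pairs satisfy \eqref{S1} with $\geq$ in place of $>$, then some Radon norm is a nonstrict \lf, and $\A$ is uniformly stable.
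\end{Theorem}

A first consequence extends the commutator criterion of \cite{BBM} to arbitrarily many modes.

\begin{Corollary}\label{c-comm}
A compact set $\A$ of real $2\times2$ Hurwitz matrices such that $\det([A,B])\geq0$ for all $A,B\in\A$ is \guas.
\end{Corollary}

A second one concerns the maximal Lyapunov exponent
$$\lambda(\K):=\inf\{c\in\R:\ \K-c\,\Id\mbox{ is \guas}\}.$$
For two traceless $2\times2$ matrices it is computed in \cite{AM}. For centrally symmetric sets of any cardinality it turns out to be attained by a constant convex combination.

\begin{Corollary}\label{c-sym}
Let $\K=-\K$ be a compact set of real traceless $2\times2$ matrices. Then $\lambda(\K)$ is the largest real part of an eigenvalue of a matrix $\sigma B+(1-\sigma)C$ with $B,C\in\K$ and $\sigma\in[0,1]$.
\end{Corollary}

Condition (i) is not necessary for \guas, as case {\bf S4} of \cite{BBM} shows. However, a test on pairs that accepts all pairs satisfying \eqref{S1} cannot go beyond the nonstrict inequalities.

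\begin{Theorem}\label{t-max}
Let $A_1,A_2$ be real $2\times2$ Hurwitz matrices for which one of the inequalities \eqref{S1} is strictly reversed. Then $A_1$ and $A_2$ belong to a finite unbounded set of Hurwitz matrices in which every pair other than $\{A_1,A_2\}$ has a quadratic \lf.
\end{Theorem}

For $c\geq1$ let $\A^{(c)}:=\{A+\frac{c-1}2\tr(A)\Id:\ A\in\A\}$. This operation multiplies the scalar part of each matrix by $c$ and keeps its traceless part.

\begin{Theorem}\label{t-jung}
If $\A$ satisfies the conditions of Theorem~\ref{t-main}, then $\A^{(2/\sqrt3)}$ has a quadratic \lf. For every $c\in[1,2/\sqrt3[$ there is a set $\A$ of three Hurwitz matrices, with $\det([A,B])=0$ for all $A,B\in\A$, such that $\A^{(c)}$ has no quadratic \lf.
\end{Theorem}

The case $c=1$ shows that even the families of Corollary~\ref{c-comm} need not have a quadratic \lf.

\begin{Theorem}\label{t-high}
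Let $k(n)$ be the least integer $k\geq1$ such that a finite set of real $n\times n$ matrices is \guas\ whenever each of its subsets with at most $k$ elements has a quadratic \lf. Then
$$k(2)=2,\qquad k(n)=\frac{n(n+1)}2\quad\mbox{for }n\geq3.$$
For $n\geq3$ there is a finite unbounded set in which any $n(n+1)/2-1$ matrices have a quadratic \lf.
\end{Theorem}

\begin{Remark}
The proofs of Theorems~\ref{t-main} and~\ref{t-jung} are guided by classical facts on plane sets of diameter $1$. Such a set lies in a body of constant width $1$, whose perimeter is $\pi$ by Barbier's theorem. It also lies in a disc of diameter $2/\sqrt3$, by Jung's theorem. Here Radon curves play the part of curves of constant width, and ellipses that of circles.
\end{Remark}

\section{Proof of the main results}

\subsection{Angle maps}\label{s-angle}

Let $e(\theta)=(\cos\theta,\sin\theta)^T$. Let $\HH$ be the group of increasing homeomorphisms $f$ of $\R$ such that $f(\theta+\pi)=f(\theta)+\pi$. Inequalities between maps are understood pointwise, and inversion reverses them. For $f\in\HH$ we set
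$$f^*:=f^{-1}+\pi.$$
Applying $f$, we see that
\begin{equation}\label{star}
f(\theta)-f^*(\theta)\quad\mbox{has the sign of}\quad f(f(\theta))-\theta-\pi.
\end{equation}

Let $A$ be Hurwitz. The vector $Ae(\theta)$ is never a nonnegative multiple of $e(\theta)$. It is therefore a positive multiple of $e(g_A(\theta))$ for a unique $g_A(\theta)\in\,]\theta,\theta+2\pi[$. This angle is analytic in $(A,\theta)$, and $g_A\in\HH$ because $\det A>0$. Moreover
\begin{equation}\label{ginv}
g_{A^{-1}}=g_A^{-1}+2\pi.
\end{equation}

Let $V$ be a regular norm. Define $h_V(\theta)\in\,]\theta,\theta+\pi[$ by $\nabla V(e(\theta))\cdot e(h_V(\theta))=0$. This is the angle of the counterclockwise tangent to the unit circle of $V$, so $h_V\in\HH$ by regularity. Since $\nabla V(e(\theta))\cdot e(\theta)>0$,
\begin{equation}\label{sign}
\nabla V(e(\theta))\cdot Ae(\theta)\quad\mbox{has the sign of}\quad\sin\big(h_V(\theta)-g_A(\theta)\big).
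\end{equation}
The norm $V$ is Radon if and only if $h_V\circ h_V=\id+\pi$, that is, $h_V=h_V^*$.

\begin{Lemma}\label{l-lf}
A regular norm $V$ is a \lf\ for a Hurwitz matrix $A$ if and only if $h_V<g_A<h_V+\pi$. If $V$ is Radon, this is equivalent to
$$h_V<\min(g_A,g_{A^{-1}}).$$
The same holds for nonstrict \lf s, with $\leq$. In particular, a Radon norm is a \lf\ for $A$ if and only if it is a \lf\ for $A^{-1}$.
\end{Lemma}

\begin{proof}
The first claim follows from \eqref{sign}, because $-\pi<g_A-h_V<2\pi$. If $V$ is Radon, then $(h_V+\pi)^{-1}=h_V-2\pi$. By \eqref{ginv}, the inequality $g_A<h_V+\pi$ is then equivalent to $g_{A^{-1}}>h_V$.
\end{proof}

We now rotate graphs by $45^\circ$, as in Minty's parametrization of monotone maps. In the plane of pairs $(\theta,\phi)$ put
$$\theta=s-w,\qquad\phi=s+w.$$
For $f\in\HH$, the function $w\mapsto f(s-w)-s-w$ is strictly decreasing and has a unique zero $w_f(s)$. Thus
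\begin{equation}\label{side}
f(\theta)-\phi\quad\mbox{has the sign of}\quad w_f(s)-w.
\end{equation}
The correspondence $f\mapsto w_f$ is a bijection from $\HH$ onto the set of $\pi$-periodic functions satisfying $|w(s)-w(s')|<|s-s'|$ for $s\neq s'$. Indeed, this inequality says that both $s-w(s)$ and $s+w(s)$ are strictly increasing. Note that this set of functions is convex.

The map $(\theta,\phi)\mapsto(\phi,\theta+\pi)$ sends the graph of $f$ onto that of $f^*$. In the new coordinates it reads $(s,w)\mapsto(s+\frac\pi2,\frac\pi2-w)$. Therefore
\begin{equation}\label{wstar}
w_{f^*}(s)=\tfrac\pi2-w_f\big(s+\tfrac\pi2\big).
\end{equation}

\begin{Lemma}\label{l-sym}
For every $f\in\HH$ there is $h\in\HH$ with $h=h^*$ such that, at every point, $f-h$ and $h-f^*$ both have the sign of $f-f^*$.
\end{Lemma}

\begin{proof}
Define $h$ by $w_h=\frac12(w_f+w_{f^*})$. Then $h=h^*$ by \eqref{wstar}. We have $w_f-w_h=w_h-w_{f^*}$. Applying \eqref{side} to $f$ and to $f^*$ at the point $(\theta,h(\theta))$, we find that $f(\theta)-h(\theta)$ and $h(\theta)-f^*(\theta)$ have the same sign. This is also the sign of their sum.
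\end{proof}

The next lemma is a version, in terms of angle maps, of the classical construction of Radon curves \cite{Radon,MS}. It says that the symmetry $h=h^*$ alone forces the curves directed by $h$ to close up. Integrals of this kind underlie the criteria of \cite{Fil,YXL}.

\begin{Lemma}\label{l-close}
If $h\in\HH$ and $h=h^*$, then $h=h_V$ for some Radon norm $V$.
\end{Lemma}

\begin{proof}
If $h(\theta)\leq\theta$, then $\theta+\pi=h(h(\theta))\leq\theta$, which is absurd. Hence $\theta<h(\theta)<h(h(\theta))=\theta+\pi$, and $w:=w_h$ takes values in $]0,\pi/2[$. By periodicity, the increasing Lipschitz substitution $\theta=s-w(s)$ gives
$$\int_0^\pi\cot\big(h(\theta)-\theta\big)\,d\theta=\int_0^\pi\cot(2w(s))\,ds-\int_0^\pi\cot(2w(s))\,w'(s)\,ds.$$
The last integrand is the derivative of the $\pi$-periodic Lipschitz function $\frac12\log\sin2w$, so its integral is zero. By \eqref{wstar} we have $2w(s+\frac\pi2)=\pi-2w(s)$, so the first integral on the right is zero too. Consequently
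$$\rho(\theta):=\exp\int_0^\theta\cot\big(h(t)-t\big)\,dt$$
is $C^1$ and $\pi$-periodic. The curve $\theta\mapsto\rho(\theta)e(\theta)$ is simple, closed and symmetric about the origin. Its velocity is a positive multiple of $e(h(\theta))$. Since $h$ is strictly increasing, the curve bounds a strictly convex body. This body is the unit ball of a regular norm $V$ with $h_V=h$, and $V$ is Radon because $h=h^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{t-main} and of its corollaries}\label{s-p1}

Set $\B=\A\cup\A^{-1}$ and
\begin{equation}\label{deff}
f(\theta):=\min_{B\in\B}g_B(\theta).
\end{equation}
Since $\B$ is compact, the minimum is attained and $f$ is continuous. If $\theta<\theta'$ and $B$ attains the minimum at $\theta'$, then $f(\theta)\leq g_B(\theta)<f(\theta')$. Thus $f\in\HH$.

\medskip\noindent{\bf Proof of (i)$\Rightarrow$(ii).}
Let $B,C\in\B$. By (i) and the last claim of Lemma~\ref{l-lf}, they have a quadratic \lf. Its square root $E$ is a Radon norm, so
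\begin{equation}\label{pair}
g_C\circ g_B>h_E\circ h_E=\id+\pi.
\end{equation}
Choosing $B$ minimizing at $\theta$ and $C$ minimizing at $f(\theta)$, we get $f\circ f>\id+\pi$. By \eqref{star}, $f>f^*$. Lemmas~\ref{l-sym} and~\ref{l-close} now give a Radon norm $V$ with $h_V<f$. By Lemma~\ref{l-lf}, it is a \lf\ for $\A$.

\medskip\noindent{\bf Proof of (ii)$\Rightarrow$(iii)$\Rightarrow$(i).}
By Lemma~\ref{l-lf}, a Radon \lf\ for $\A$ is a \lf\ for $\B$, which gives (iii). If $\B$ is \guas, then so are $\{A,B\}$ and $\{A,B^{-1}\}$ for all $A,B\in\A$. Proposition~\ref{p-known}(b) and Remark~\ref{r-inv} give \eqref{S1}.

\medskip\noindent{\bf The nonstrict case.}
Since the traces are negative, replacing $A,B$ by $A-\eps\Id,B-\eps\Id$ with $\eps>0$ strictly increases $\Gamma(A,B)$, $\tr(AB)$, $\det A$ and $\det B$. So $\A-\eps\Id$ satisfies (i). Letting $\eps\to0$ in \eqref{pair}, we obtain $g_C\circ g_B\geq\id+\pi$ for all $B,C\in\B$. Then $f\geq f^*$, and the same three lemmas give a nonstrict Radon \lf. \qed

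\medskip\noindent{\bf Proof of Corollary~\ref{c-comm}.}
Combine Theorem~\ref{t-main} with Proposition~\ref{p-known}(c). \qed

\medskip\noindent{\bf Proof of Corollary~\ref{c-sym}.}
Let $\alpha$ be the largest real part in the statement. Since \guas\ passes to the convex hull, $\lambda(\K)\geq\alpha$. Let $c>\alpha$ and $\A=\K-c\,\Id$. Every segment with endpoints in $\A$ consists of Hurwitz matrices. So \eqref{polar} is positive for $A,B\in\A$, $s=\sqrt{\det B}$ and $t=\sqrt{\det A}$, which is the first inequality in \eqref{S1}. For $C\in\K$, the inverse of $C-c\,\Id$ is a positive multiple of $-C-c\,\Id\in\A$. By Remark~\ref{r-inv}, the second inequality holds as well. Hence $\A$ is \guas. \qed

\subsection{Proof of Theorem~\ref{t-max}}

If the first inequality is strictly reversed, then $\{A_1,A_2\}$ itself is unbounded. We may thus assume $\tr(A_1A_2)<-2\sqrt{\det A_1\det A_2}$. Then $\Gamma(A_1,A_2)>0$, and $A_1A_2$ has a negative eigenvalue. Write $g_i=g_{A_i}$ and $\B=\{A_1,A_2,A_1^{-1},A_2^{-1}\}$.

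\begin{Lemma}\label{l-bad}
Up to a reflection of the plane, $g_C\circ g_B>\id+\pi$ for all $B,C\in\B$ with $\{B,C\}\neq\{A_1,A_2\}$. Moreover, the map $f$ of \eqref{deff} satisfies $f(\theta_0)>f^*(\theta_0)$ at some point $\theta_0$.
\end{Lemma}

\begin{proof}
At an eigenvector of $A_1A_2$, the function $g_1\circ g_2-\id$ equals $\pi$ or $3\pi$. Conjugation by $\mathrm{diag}(1,-1)$ replaces $g_i(\theta)$ by $2\pi-g_i(-\theta)$ and exchanges these two values. So we can assume that $g_1\circ g_2-\id$ takes the value $\pi$ at some $\theta$. Then $g_2\circ g_1-\id$ takes it at $g_2(\theta)$. For any $g\in\HH$, two values of $g-\id$ differ by less than $\pi$. Hence $g_i\circ g_j<\id+2\pi$ for $i\neq j$, and \eqref{ginv} gives
$$g_{A_j^{-1}}\circ g_{A_i^{-1}}=(g_i\circ g_j)^{-1}+4\pi>\id+\pi.$$

Let $h_i$ be the angle map of the square root of a quadratic \lf\ for $A_i$. If $B,C\in\{A_i,A_i^{-1}\}$, the claimed inequality follows as in \eqref{pair}.

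Since $h_1\circ h_1=h_2\circ h_2$, neither $h_1<h_2$ nor $h_2<h_1$ holds everywhere. So $h_1(\theta_0)=h_2(\theta_0)=:\phi_0$ for some $\theta_0$, and $|g_1(\theta_0)-g_2(\theta_0)|<\pi$ by Lemma~\ref{l-lf}. By \eqref{polar}, no positive combination of $A_1$ and $A_2$ is singular, so $|g_1-g_2|$ never equals $\pi$. Thus $|g_1-g_2|<\pi$ everywhere. It follows that
$$g_i\circ g_j^{-1}+2\pi>\id+\pi,\qquad g_j^{-1}\circ g_i+2\pi>\id+\pi,$$
and these are the remaining cases.

Finally, $f>\min(h_1,h_2)$ and $h_1(\phi_0)=h_2(\phi_0)=\theta_0+\pi$. Therefore $f(f(\theta_0))>f(\phi_0)>\theta_0+\pi$.
\end{proof}

Let $h$ and $V$ be associated with $f$ by Lemmas~\ref{l-sym} and~\ref{l-close}. Consider the open $\pi$-periodic set
$$U:=\{f<f^*\}=\{f<h\}.$$
It does not contain $\theta_0$. It is not empty: otherwise $V$ would be a nonstrict \lf\ for $\{A_1,A_2^{-1}\}$, which is unbounded by Remark~\ref{r-inv} and Proposition~\ref{p-known}(b). We will increase $V$ inside $U$ by means of $A_1$ and $A_2$, and keep it almost constant outside $U$ by means of new matrices.

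\medskip\noindent{\bf The new matrices.}
For $\theta\notin U$ let $\Pi_\theta$ be the projection onto $\R e(\theta)$ along $e(h(\theta))$. Then
\begin{equation}\label{proj}
\Pi_\theta x=\frac{\nabla V(e(\theta))\cdot x}{V(e(\theta))}\,e(\theta),\qquad V(\Pi_\theta x)=|\nabla V(e(\theta))\cdot x|\leq V(x).
\end{equation}
For $\eps>0$ put $C_\theta=\Pi_\theta-(1+\eps)\Id$. We have
$$\nabla V(x)\cdot C_\theta x\leq V(\Pi_\theta x)-(1+\eps)V(x)<0.$$
By Theorem~\ref{t-main}, any two of the matrices $C_\theta$ have a quadratic \lf.

Next we compare $C_\theta$ with $A_i$. Let $\phi=h(\theta)$. Since $\theta\notin U$, we have $f(\theta)\geq\phi\geq f^*(\theta)$, and hence $f(\phi)\geq\theta+\pi$. These lower bounds on $f$ apply to both $g_i$ and $g_{A_i^{-1}}$. By \eqref{ginv} they give
$$\phi\leq g_i(\theta)\leq\phi+\pi,\qquad\theta+\pi\leq g_i(\phi)\leq\theta+2\pi.$$
This means that both diagonal entries of $A_i$ in the basis $(e(\theta),e(\phi))$ are nonpositive. In the same basis, $C_\theta=\mathrm{diag}(-\eps,-1-\eps)$. Thus $\Gamma(A_i,C_\theta)\geq0$ and $\tr(A_iC_\theta)\geq0$, and $\{A_i,C_\theta\}$ has a quadratic \lf.

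\medskip\noindent{\bf Crossing a component of $U$.}
Let $]\alpha,\beta[$ be a component of $U$. On $[\alpha,\beta]$ we have $f\circ f\leq\id+\pi$, so $f=\min(g_1,g_2)$ there, by Lemma~\ref{l-bad}. By analyticity, $[\alpha,\beta]$ splits into finitely many closed intervals, on each of which $f=g_i$ for a fixed $i$. On such an interval $\theta<g_i(\theta)\leq h(\theta)<\theta+\pi$, so the field $A_ix$ has positive angular velocity. By \eqref{sign}, it strictly increases $V$ at angles in $U$. Hence a finite product of matrices $e^{tA_i}$ sends the ray of angle $\alpha$ to the ray of angle $\beta$ and multiplies $V$ by a factor larger than $1$. Fix one component in $]\theta_0,\theta_0+\pi[$ and call its factor $\Lambda$.

\medskip\noindent{\bf An expanding half turn.}
Let $\eta>0$ be smaller than the length of the fixed component. Cut $[\theta_0,\theta_0+\pi]$ into finitely many closed cells of length at most $\eta$. In each cell not contained in $U$, mark the first and the last point outside $U$. We obtain points
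$$\theta_0<\theta_1<\dots<\theta_L=\theta_0+\pi$$
outside $U$. Each interval $]\theta_{l-1},\theta_l[$ either is a component of $U$ or has length at most $\eta$, and the fixed component is one of these intervals.

We cross the components as above, and each remaining interval by applying $\Pi_{\theta_l}$. Since $V$ is $C^1$ and homogeneous,
$$\nabla V(e(\theta))\cdot e(\theta')=V(e(\theta'))+o(|\theta-\theta'|)$$
uniformly in $\theta$. By \eqref{proj}, the projections together multiply $V$ by a factor that tends to $1$ as $\eta\to0$. The components multiply it by at least $\Lambda>1$. So, for small $\eta$, the resulting finite product has the eigenvector $e(\theta_0)$ with an eigenvalue of modulus larger than $1$.

Fix such an $\eta$. As $\eps\to0$, $\exp(\eps^{-1/2}C_{\theta_l})$ tends to $\Pi_{\theta_l}$. For small $\eps$, the product therefore keeps spectral radius larger than $1$ when the projections are replaced by these exponentials. The set $\{A_1,A_2,C_{\theta_1},\dots,C_{\theta_L}\}$ is then unbounded. \qed

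\subsection{Proof of Theorem~\ref{t-jung}}

Let $J$ be the rotation by $\pi/2$. A traceless matrix is uniquely written as $B=\omega J+S$, where $S=S(B)$ is symmetric and traceless. Such matrices $S$ form a Euclidean plane for $\langle S,S'\rangle=\frac12\tr(SS')$, and the eigenvalues of $S$ are $\pm|S|$. We have
\begin{equation}\label{coords}
\det(B-\Id)=1+\omega^2-|S|^2,\qquad
\tfrac12\tr\big((B-\Id)(B'-\Id)\big)=1+\langle S,S'\rangle-\omega\omega'.
\end{equation}

After rescaling each matrix we can assume $\A=\K-\Id$, with $\K$ a compact set of traceless matrices. Then $\A^{(c)}=\K-c\,\Id$. We can enlarge $\K$ in two ways without losing (i). First, by Remark~\ref{r-inv}, we can assume $\K=-\K$. Second, since $\Gamma(-\Id,A)=1$ and $\tr(-A)=2$ for all $A\in\A$, we can assume $\pm\eps J\in\K$ for a small $\eps>0$.

For $T\in SL_2(\R)$ let
$$m(T)=\max_{B\in\K}|S(TBT^{-1})|.$$
The matrix $TJT^{-1}=TT^TJ$ tends to infinity with $T$, and its components satisfy $\omega^2=1+|S|^2$. So $m$ is proper and attains its minimum $\mu$. Up to a change of coordinates, it does so at $T=\Id$. If $\mu<2/\sqrt3$, then $|x|^2$ is a quadratic \lf\ for $\A^{(2/\sqrt3)}$. Assume by contradiction that $\mu\geq2/\sqrt3$, and put $d=\mu^2-1>0$.

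Call $B\in\K$ active if $|S(B)|=\mu$. By \eqref{coords}, active matrices satisfy $\omega^2>d$. We claim that $0$ lies in the convex hull of the compact set
$$\Sigma=\{S(B):\ B\mbox{ active},\ \omega>0\}.$$
Otherwise there is a symmetric traceless $Y$ with $\langle Y,S\rangle<0$ on $\Sigma$. Choose a symmetric traceless $X$ with $[X,J]=2XJ=Y$. Since $[X,S]$ is skew-symmetric,
$$\frac{d}{d\tau}\Big|_{\tau=0}\big|S(e^{\tau X}Be^{-\tau X})\big|^2=2\omega\langle Y,S\rangle.$$
This expression is even in $B$, so it is negative for all active $B$. By compactness, $m(e^{\tau X})<\mu$ for small $\tau>0$. This contradiction proves the claim.

By Carath\'eodory's theorem, $0$ is a convex combination of at most three elements of $\Sigma$. Two of them, $S(B)$ and $S(B')$, form an angle of at least $2\pi/3$, so $\langle S,S'\rangle\leq-\mu^2/2$. Also
$$(\omega\omega'-d)^2-(\omega^2-d)(\omega'^2-d)=d(\omega-\omega')^2\geq0,\qquad\omega\omega'>d.$$
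For $A=B-\Id$ and $A'=B'-\Id$, formula \eqref{coords} now gives
$$\tfrac12\tr(AA')+\sqrt{\det A\det A'}\leq1-\tfrac{\mu^2}2-\omega\omega'+(\omega\omega'-d)=2-\tfrac32\mu^2\leq0.$$
This contradicts \eqref{S1} and proves the first statement.

For the second, let $B_0=\mathrm{diag}(1,-1)+\frac12J$. Its eigenvalues are $\pm\sqrt3/2$, with eigenvectors $e(\pi/12)$ and $e(5\pi/12)$. Let $B_1,B_2$ be its conjugates by the rotations of angles $2\pi/3$ and $4\pi/3$. The eigenlines of $B_0$ form an angle of $\pi/3$, so any two of the $B_i$ share an eigenvector and have a singular commutator. For $1\leq c<2/\sqrt3$, the set $\A=\{B_i-\Id/c:\ i=0,1,2\}$ consists of Hurwitz matrices, and $\A^{(c)}=\{B_i-\Id\}$. If $\A^{(c)}$ had a quadratic \lf, averaging it over the three rotations would show that $|x|^2$ is one. This is false, since the symmetric part of $B_0-\Id$ is $\mathrm{diag}(0,-2)$. \qed

\subsection{Proof of Theorem~\ref{t-high}}\label{s-p4}

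Let $N=n(n+1)/2$. The quadratic \lf s $x^TPx$ of a given matrix, normalized by $\tr P=1$, form a convex subset of an affine space of dimension $N-1$. Helly's theorem gives $k(n)\leq N$. Theorem~\ref{t-main} gives $k(2)\leq2$, and $k(2)>1$ because there are unbounded pairs of Hurwitz matrices. It remains to construct the unbounded set for $n\geq3$. We first reduce this to finding a suitable closed curve.

\begin{Lemma}\label{l-curve}
On the circle $\R/n\mathbb Z$, let $y$ be a continuous, piecewise $C^1$ curve in the unit sphere of $\R^n$, and let $c$ be a step function with positive integral. Let $K_1,\dots,K_N$ be intervals with disjoint interiors. Assume that there are quadratic forms $q_j(x)=x^TQ_jx$ and $\gamma>0$ such that, except at finitely many times,
\begin{equation}\label{decr}
\tfrac{d}{dt}q_j(y(t))+c(t)\leq-\gamma\qquad\mbox{for }t\notin K_j,\quad j=1,\dots,N.
\end{equation}
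Then there is a finite unbounded set in which any $N-1$ matrices have a quadratic \lf.
\end{Lemma}

\begin{proof}
We discard the exceptional times, the discontinuities of $\dot y$ and $c$, and the endpoints of the $K_j$. For $\eta>0$ define
$$A_0(t)=\dot yy^T-y\dot y^T-(\Id-yy^T),\qquad A(t)=A_0(t)+\tfrac\eta2c(t)\Id,\qquad P_j=\Id+\eta Q_j.$$
Then $A_0y=\dot y$. Uniformly in $t$ and in unit vectors $z$,
$$2z^TP_jA(t)z=-2\big(1-(y\cdot z)^2\big)+\eta\big(2z^TQ_jA_0z+c\big)+O(\eta^2).$$
Let $t\notin K_j$. By \eqref{decr}, the coefficient of $\eta$ is at most $-\gamma$ at $z=\pm y(t)$. Since $A_0$ is bounded, it is at most $-\gamma/2$ on a neighborhood of $\pm y(t)$ whose radius is independent of $t$. Outside this neighborhood, the first term is negative and bounded away from zero. We can thus fix $\eta$ so that $x^TP_jx$ is a quadratic \lf\ for $A(t)$ whenever $t\notin K_j$. Any $N-1$ times miss one of the $K_j$, so any $N-1$ of the matrices $A(t)$ have a quadratic \lf.

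On the other hand, $x(t)=\exp(\frac\eta2\int_0^tc)\,y(t)$ solves $\dot x=A(t)x$. The transition matrix over one period therefore has spectral radius larger than $1$. This remains true if $A(\cdot)$ is replaced by a step function that is close to it in $L^1$ and whose values are among those of $A(\cdot)$. These values form the required set.
\end{proof}

\noindent{\bf The intervals.}
Index the coordinates of $\R^n$ by $a\in\mathbb Z/n\mathbb Z$. If $n$ is odd, let $m_a=(n-1)/2$. If $n$ is even, let $m_a=n/2$ for $0\leq a<n/2$, and $m_a=n/2-1$ otherwise. Since $n\geq3$, we have $1\leq m_a\leq n/2$. Every unordered pair of distinct indices is uniquely of the form $\{a,a+j\}$ with $1\leq j\leq m_a$, and $j$ is its cyclic distance. In particular $\sum_a(m_a+1)=N$.

Divide the circle into the blocks $\{a+u:\ 0\leq u\leq1\}$. Put $\delta=1/(10n)$ and $M=[\frac12-\delta,\frac12+\delta]$. In block $a$ take the following $m_a+1$ intervals, described in the variable $u$: the left one $[0,\frac12-\delta]$, the right one $[\frac12+\delta,1]$, and disjoint intervals $M_{a,j}\subset M$ of positive length, for $2\leq j\leq m_a$. Altogether these are $N$ intervals. On every block set
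$$c(a+u)=\frac{\delta}{2n}-2\delta\,{\bf1}_M(u).$$
The integral of $c$ over a block is $\delta/(2n)-4\delta^2>0$.

For each interval $K$, define $\psi_K$ to be zero outside the block of $K$. On that block let it be
$$\tfrac12+\delta-u,\qquad u-\tfrac12+\delta,\qquad\mbox{or}\qquad\delta\,{\bf1}_{M_{a,j}}(u)/|M_{a,j}|,$$
according as $K$ is the left interval, the right interval, or $M_{a,j}$. In all cases $\int\psi_K=\delta$, and $\psi_K\leq2\delta\,{\bf1}_M(u)$ outside $K$. Hence $\psi_K-\delta/n$ has a primitive $F_K$ on the circle, and
\begin{equation}\label{model}
F_K'+c\leq-\frac\delta{2n}\qquad\mbox{outside }K.
\end{equation}
It remains to approximate the $F_K$ by quadratic forms evaluated along one curve.

\medskip\noindent{\bf The curve.}
Let
$$\varphi_{a,1}(u)=u(1-u),\qquad
\varphi_{a,j}(u)=\int_0^u\Big(\frac{{\bf1}_{M_{a,j}}(v)}{|M_{a,j}|}-2(1-v)\Big)dv\quad(2\leq j\leq m_a).$$
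For $j\geq2$, the function $\varphi_{a,j}$ vanishes at $0$ and equals $(1-u)^2$ near $1$. We regard each $\varphi_{a,j}$ as a function on block $a$, extended by zero to the circle. Let $\ell_a$ be the continuous function that is affine on each block, equals $1$ at $a$, and vanishes at the other integer points. On block $a$, the derivative $F_K'$ is a combination of $1$, $u$ and the ${\bf1}_{M_{a,j}}$. Subtracting from $F_K$ a suitable combination of the $\varphi_{a,j}$ therefore leaves a continuous function that is affine on each block. So every $F_K$ is a linear combination of the $\ell_a$ and the $\varphi_{a,j}$.

Let $(b_a)$ be the canonical basis of $\R^n$. For $\eps>0$ define
$$x^\eps(a+u)=(1-u)b_a+u\,b_{a+1}+\sum_{j=2}^{m_a}\eps^{j-1}\frac{\varphi_{a,j}(u)}{1-u}\,b_{a+j}.$$
This curve is closed, continuous and piecewise $C^1$. Let $\sigma(x)=\sum_ax_a$, and consider the positive definite form $p_\eps(x)=\sigma(x)^2+\eps|x|^2$. We claim that along $x^\eps$, as $\eps\to0$,
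\begin{equation}\label{limits}
p_\eps(x)\to1,\qquad\sigma(x)x_a\to\ell_a,\qquad\eps^{1-j}x_ax_{a+j}\to\varphi_{a,j}\quad(1\leq j\leq m_a),
\end{equation}
uniformly together with the first derivatives.

The first two limits are immediate. For the third, observe that on block $r$ only the coordinates $x_{r+i}$ with $0\leq i\leq m_r$ can be nonzero. On this block $\eps^{1-j}x_rx_{r+j}=\varphi_{r,j}$ exactly, for $1\leq j\leq m_r$. The other nonzero products of distinct coordinates are $x_{r+i}x_{r+i'}$ with $1\leq i<i'\leq m_r$. Each is $\eps^{i+i'-2}$ times a fixed piecewise $C^1$ function. Its indices are at cyclic distance $i'-i$, so in \eqref{limits} it is multiplied by $\eps^{1-i'+i}$. The resulting factor $\eps^{2i-1}$ tends to zero, which proves the claim.

Put $y=x^\eps/\sqrt{p_\eps(x^\eps)}$. By \eqref{model} and \eqref{limits}, for small $\eps$ there are quadratic forms $q_K$ such that
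$$\tfrac d{dt}q_K(y(t))+c(t)\leq-\frac{\delta}{4n}\qquad\mbox{outside }K,$$
except at finitely many times. In linear coordinates in which $p_\eps(x)=|x|^2$, the curve $y$ lies on the unit sphere, and Lemma~\ref{l-curve} applies. \qed

{\small
\begin{thebibliography}{99}

\bibitem{AM} A.~A. Agrachev and M.~Motta. Lyapunov exponents of linear switched systems. arXiv:2312.11317.

\bibitem{BBM} M.~Balde, U.~Boscain and P.~Mason. A note on stability conditions for planar switched systems. {\it Internat. J. Control}, 82, 2009. arXiv:0809.3768.

\bibitem{CL} N.~Cohen and I.~Lewkowicz. A pair of matrices sharing common Lyapunov solutions---a closer look. {\it Linear Algebra Appl.}, 360:83--104, 2003.

\bibitem{Fil} A.~F. Filippov. Stability conditions in homogeneous systems with arbitrary regime switching. {\it Autom. Remote Control}, 41, 1980.

\bibitem{GSM} L.~Gurvits, R.~Shorten and O.~Mason. On the stability of switched positive linear systems. {\it IEEE Trans. Automat. Control}, 52:1099--1103, 2007.

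\bibitem{HM} D.~Holcman and M.~Margaliot. Stability analysis of second-order switched homogeneous systems. {\it SIAM J. Control Optim.}, 41, 2003.

\bibitem{MS} H.~Martini and K.~J. Swanepoel. Antinorms and Radon curves. {\it Aequationes Math.}, 72:110--138, 2006.

\bibitem{PM} V.~Yu. Protasov and A.~Musaeva. Second-order linear switching systems with arbitrary control sets: stability and invariant norms. {\it Eur. J. Control}.

\bibitem{Radon} J.~Radon. \"Uber eine besondere Art ebener konvexer Kurven. {\it Ber. Verh. S\"achs. Ges. Wiss. Leipzig, Math.-Phys. Kl.}, 68:123--128, 1916.

\bibitem{SL} I.~O. Shevchenko and X.~Liu. Stability and bifurcations of planar switched linear and homogeneous systems. arXiv:2607.12189.

\bibitem{SN} R.~N. Shorten and K.~S. Narendra. Necessary and sufficient conditions for the existence of a common quadratic Lyapunov function for a finite number of stable second order linear time-invariant systems. {\it Internat. J. Adapt. Control Signal Process.}, 16:709--728, 2002.

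\bibitem{YXL} Y.~Yang, C.~Xiang and T.~H. Lee. Sufficient and necessary conditions for the stability of second-order switched linear systems under arbitrary switching. {\it Internat. J. Control}, 85, 2012.

\end{thebibliography}
}

\end{document}
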